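# ℓ₀-Norm Minimization with Wide Gaussian Matrices: The Asymptotic Optimum under Nonconvex Constraints and the Best Online Ratio under Convex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sparsest solution of $Ax\in K$, where $A$ is an $m\times n$ standard Gaussian matrix and $K$ is a fixed closed set. Let $\kappa$ be the least $k$ for which the expected number of feasible supports of size $k$ is at least one. We prove that if $\kappa\to\infty$ and $\kappa=o(n)$, then the optimal value is $(1+o(1))\kappa$ with high probability. No convexity or smoothness of $K$ is needed, and the result extends to every measurable monotone property of the span of the chosen columns. We then consider online rules, which keep or discard each column irrevocably. For convex $K$, with $m\le n$ and $\log n\ll\kappa\ll n$, the best asymptotic ratio to the optimum that such rules can guarantee is $\max_{s>0}(1+1/s)(1-e^{-s})=1.2984\ldots$. A rule that solves $O(n)$ convex programs comes arbitrarily close to this ratio, and Euclidean balls show that no online rule improves on it.

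**Key words:** *ℓ₀-norm minimization, random instances, expectation thresholds, online algorithms*

**Mathematics Subject Classification:** *90C26, 90C59, 60D05*

## 1 Introduction

For a vector $x$, let $\|x\|_0$ count its nonzero entries. Many models in optimization and statistics ask for a feasible vector that makes this count small. We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \|x\|_0\qquad\text{subject to}\quad Ax\in K,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $K\subseteq\mathbb R^m$ is closed. Linear equations and inequalities correspond to a polyhedron $K$, and sparse approximation corresponds to a ball. A budget of violated inequalities, complementarity conditions on $Ax$, or a bound on a nonconvex loss lead to nonconvex sets. Already for polyhedra, (1.1) is NP-hard to approximate within any constant factor [1].

Feng, Mitchell, Pang, Shen and Wächter [7] rewrote such problems with complementarity constraints and applied local solvers to random instances. The solutions were much sparser than those of $\ell_1$-minimization. Their quality was hard to assess, for two reasons. The global optimum was out of reach on the large instances, and under linear constraints every feasible point is stationary [7, Corollary 3.4]. Two questions result. What is the global optimum of a large random instance? How close can a method provably come without searching through the supports? For Gaussian matrices and sublinear sparsity, we answer the first question for every closed $K$. We answer the second for convex $K$ and online methods, under mild growth conditions.

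The earlier results known to us concern particular sets $K$. For squared error, counting bounds appear in [8], and exponentially large dictionaries are treated in [12]. Second moment arguments give sharp results when the nonzero coefficients are prescribed [10, 23]. Replica predictions are available for sparse approximation [18] and for linear inequalities [24]. Sequential selection is asymptotically optimal in the settings of [12, 22], and an exact online threshold for the binary perceptron is obtained in [13]. The general theory in [2] describes convex programs, and not the optimum of (1.1).

Our first theorem is also related to the Kahn–Kalai theory of thresholds [9, 19, 20]. That theory requires control of all substructures of a solution, and it loses a logarithmic factor. In our setting a single expectation suffices and no logarithm is lost. The new ingredient is a balancing theorem for rotation-invariant events, which we combine with the planting argument of [17].

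Section 1.1 states the results. Section 2 gives a more general formulation, the tools we use, and two examples. The balancing theorem is proved in Section 3, and the optimal value is determined in Section 4. Section 5 treats convex constraints, and the last section lists open questions.

### 1.1 Main results

Throughout, $A$ has independent $N(0,1)$ entries, $K$ does not depend on $A$, and OPT is the optimal value of (1.1). Let $p_k$ be the probability that the span of $k$ independent standard Gaussian vectors meets $K$. Define

$$q_k\triangleq k\,p_k^{-1/k},\qquad \kappa\triangleq\min\Big\{k\ge1:\binom nk p_k\ge1\Big\}.$$

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, independent of $m$ and $K$, such that the following statements hold.*

(a) *For $1\le k\le n$, we have $\mathbb P(\mathrm{OPT}\le k)\le(en/q_k)^k$.*

(b) *If $n\ge C_\varepsilon q_k$, then $\mathbb P\big(\mathrm{OPT}\le(1+\varepsilon)k+C_\varepsilon\big)\ge1-1/n$.*

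(c) *Along any sequence of instances with $\kappa\to\infty$ and $n/\kappa\to\infty$, the ratio $\mathrm{OPT}/\kappa$ tends to one in probability.*

An *online rule* knows $K$ and $n$, inspects the columns in order, and decides irrevocably whether to keep each one. It *succeeds* if the span of the kept columns meets $K$. Its *cost* is the number of kept columns. Put

$$c_*\triangleq\max_{s>0}\,(1+1/s)(1-e^{-s})=1.2984\ldots$$

**Theorem 1.2.** *Let $\varepsilon>0$. Consider sequences of instances in which $K$ is nonempty, closed and convex, $m\le n$, $\kappa/\log n\to\infty$ and $n/\kappa\to\infty$.*

(a) *On every such sequence, some online rule succeeds at cost at most $(c_*+\varepsilon)\mathrm{OPT}$ with probability $1-o(1)$. The rule solves $O(n)$ convex programs.*

(b) *On some such sequence, with $K$ a Euclidean ball, every online rule has probability $o(1)$ of succeeding at cost at most $(c_*-\varepsilon)\mathrm{OPT}$.*

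The convex programs in (a) involve Gaussian measures of convex sets, for which random-walk approximation methods are available [15]. We count programs and do not analyze bit complexity. The parameters of the rule depend only on $K$, $n$ and $\varepsilon$. They belong to an explicit list of $O_\varepsilon(m)$ candidates, so an offline user can try them all.

## 2 A General Formulation

A *span property* is a family $\mathcal P$ of linear subspaces of $\mathbb R^m$ that is closed under enlarging a subspace, and for which each set $\{B\in\mathbb R^{m\times k}:\operatorname{span}B\in\mathcal P\}$ is Borel. Let $p_k(\mathcal P)$ be the Gaussian measure of this set. Let OPT be the least $|S|$ with $\operatorname{span}A_S\in\mathcal P$, where $A_S$ consists of the columns indexed by $S$.

Problem (1.1) is the case $\mathcal P=\{V:V\cap K\ne\emptyset\}$. Other cases ask for a common support for several systems, or for columns whose span approximates a given matrix. We prove the following extension.

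**Theorem 2.1.** *Theorem 1.1 holds for every span property, with constants independent of $m$ and $\mathcal P$.*

### 2.1 Notation and tools

We write $\gamma$ for standard Gaussian measure in any dimension and $g$ for a vector with this law. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. We use Gaussian concentration for Lipschitz functions and the following facts.

**(F1)** [16, Theorem 5.17] Let $k\ge3$, and let $f$ be $\ell$-Lipschitz on $SO(k)^N$ for the $\ell_2$-sum of Frobenius metrics. Under Haar measure, $\mathbb P(f\ge\mathbb Ef+u)\le e^{-cku^2/\ell^2}$ with an absolute constant $c>0$.

**(F2)** (Gaussian Brascamp–Lieb inequality [5, Theorems 1 and 3].) If $U_tU_t^T=I$ and $\sum_tU_t^TU_t\preceq\Lambda I$, then for Borel sets $T_t$,
$$\mathbb P(U_tg\in T_t\text{ for all }t)\le\prod_t\gamma(T_t)^{1/\Lambda}.$$
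In particular, two jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\ge0$, both lie in $T$ with probability at most $\gamma(T)^{2/(1+\varrho)}$.

**(F3)** [21] Marginals of log-concave functions are log-concave.

**(F4)** [11] If $\Sigma$ is a nonempty closed set of unit vectors in $\mathbb R^m$ and $G$ is an $m\times j$ standard Gaussian matrix, then
$$\mathbb E\min_{y\in\Sigma}\|G^Ty\|\ge\sqrt{j-1}-\mathbb E\max_{y\in\Sigma}\langle y,g\rangle.$$

**(F5)** [2, Section 5] For a polyhedral cone, let $v_i$ be the probability that the projection of $g$ onto the cone lies in the relative interior of an $i$-dimensional face. The $v_i$ extend continuously to all closed convex cones. If such a cone is not a subspace, a uniformly random $k$-dimensional subspace meets it nontrivially with probability $2(v_{m-k+1}+v_{m-k+3}+\cdots)$.

**(F6)** [3] Let $\mathcal H(Y)$ be the relative entropy of the law of $Y$ with respect to $\gamma$. Let $X$ be square integrable and independent of $g$, and let $Y_t=e^{-t}X+\sqrt{1-e^{-2t}}\,g$ have density $f_t$ with respect to $\gamma$. For $t>0$, de Bruijn's identity gives $\frac d{dt}\mathcal H(Y_t)=-\mathbb E\|\nabla\log f_t(Y_t)\|^2$.

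Data processing also gives

$$-\log\gamma(Q)\le\frac{\mathcal H(Y)+\log2}{\mathbb P(Y\in Q)}.\tag{2.1}$$

### 2.2 Two examples

The first example is the model problem of [7] with Gaussian matrices, where we also allow some inequalities to be violated. For $\varrho>0$ its constraint set is nonconvex.

**Corollary 2.2.** *Let $A'\in\mathbb R^{p\times n}$ be a second standard Gaussian matrix, and let $b$ have independent entries with symmetric densities, with $A,A',b$ independent. Fix $\varrho\in[0,1/2)$, and fix $d\neq0$ if $p\ge1$. Minimize $\|x\|_0$ subject to $A'x=d$ and to all but at most $\varrho m$ of the inequalities $Ax\ge b$. If $n/(m+p)\to\infty$ and $\log n=o(m)$, then $\mathrm{OPT}/k_*\to1$ in probability, where*

$$k_*=\max\Big\{p,\ \frac{Im}{\log(n/m)}\Big\},\qquad I=\log2+\varrho\log\varrho+(1-\varrho)\log(1-\varrho).$$

*Proof.* Let $|S|=k=\lceil(1+\varepsilon)k_*\rceil>p$. Given $A'_S$, choose a solution of $A'_Sx=d$ and a unit vector $u\in\ker A'_S$. If at most $\varrho m$ entries of $A_Su$ are nonpositive, moving far along $u$ gives a feasible point. Thus $p_k\ge e^{-Im-o(m)}$ for every $b$. This implies $q_k=o(n)$, so Theorem 1.1(b) gives the upper bound.

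Almost surely $\mathrm{OPT}\ge p$. For the other lower bound we count cells as in [6]. Let $|S|=k=\lfloor(1-\varepsilon)Im/\log(n/m)\rfloor$. The hyperplanes $(A_Sx)_i=b_i$ are in general position and form at most $(em/k)^k$ open cells. Any point can be moved into a cell without creating new violations. Independent sign changes of the rows of $(A,b)$ preserve both the law and the cells. Under these changes, a given cell has at most $\varrho m$ violations with probability at most $e^{-Im}$. Hence $\mathbb P(\mathrm{OPT}\le k)\le(en/k)^k(em/k)^ke^{-Im}\to0$. □

**Corollary 2.3.** *Fix $s>0$, and let $K=\{v:\|v-b\|\le(n/m)^{-s}\}$ with $\|b\|=1$. If $m\to\infty$ and $n/m\to\infty$, then $\kappa/m\to s/(1+s)$, and $\mathrm{OPT}/m$ has the same limit in probability.*

*Proof.* Let $\ell=\log(n/m)$ and $k=\lfloor\theta m\rfloor$ with $0<\theta<1$. The squared distance from $b$ to a random $k$-dimensional subspace has law $\mathrm{Beta}(\frac{m-k}2,\frac k2)$. Thus $\log p_k=-(m-k)s\ell+O(m)$, and

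$$\log\Big[\binom nkp_k\Big]=m\ell\,\big(\theta-s(1-\theta)+o(1)\big).$$

The sign changes at $\theta=s/(1+s)$. Since $\binom nkp_k$ is nondecreasing for $k\le n/2$, this determines $\kappa$. Now apply Theorem 1.1(c). □

## 3 Balancing by Rotations

Conditioning $k$ Gaussian columns on a rare event may make a few of them extremely atypical. A sample of $n$ columns will then contain no such columns, and the first moment is misleading. We show that for a rotation-invariant event, the rarity can be shared almost evenly among the columns.

### 3.1 Two lemmas on random rotations

Call $O\in SO(k)$ *$\delta$-flat* for a symmetric matrix $W$ if

$$\sum_{i=1}^k\big|(O^TWO)_{ii}-\operatorname{tr}W/k\big|\le\delta\|W\|_F.$$

**Lemma 3.1.** *For $\delta\in(0,1)$ there is $a_\delta$ such that, for all sufficiently large $k$ and every $W$, a Haar rotation is $\delta$-flat with probability at least $e^{-a_\delta k}$.*

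*Proof.* We may assume $\operatorname{tr}W=0$ and $\|W\|_F=1$. Put $Y=O^TWO$. The traceless symmetric matrices form an irreducible representation of $SO(k)$ of dimension at least $k^2/2$. The covariance of $Y$ is therefore scalar on this space, and $\mathbb E\langle Y,Z\rangle^2\le2\|Z\|_F^2/k^2$ for every symmetric $Z$.

Let $b=\lceil32/\delta^2\rceil$. Partition the indices into blocks $I$ with $b\le|I|\le2b$, and let $Y_I$ be the principal submatrices. Then

$$\mathbb E\sum_I|\operatorname{tr}Y_I|\le\sqrt{2/b},\qquad\mathbb E\sum_I\sqrt{|I|}\,\|Y_I\|_F\le2\sqrt b.$$

By the Schur–Horn theorem, a rotation of the block makes the diagonal of $Y_I$ constant. If we use another rotation within operator distance $\rho$ of it, the diagonal has $\ell_1$-norm at most $|\operatorname{tr}Y_I|+2\rho\sqrt{|I|}\,\|Y_I\|_F$.

Take $\rho=\delta/(16\sqrt b)$, so that the sum of these bounds has expectation at most $\delta/2$. Let $\mathcal R$ be a product of $\rho$-nets, one for each block, with $|\mathcal R|=e^{O_\delta(k)}$. By Markov's inequality, with probability at least $1/2$ some $OR$ with $R\in\mathcal R$ is flat. Each $OR$ is Haar distributed, so the required probability is at least $1/(2|\mathcal R|)$. □

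**Lemma 3.2.** *Let $Z_1,\dots,Z_N$ be traceless symmetric $k\times k$ matrices of norm at most one, with $k\ge3$. Let $M=\sum_tO_tZ_tO_t^T$ for independent Haar rotations $O_t$. There are absolute constants $c,C>0$ such that, for $u\ge C\sqrt N$, the $r$th largest eigenvalue satisfies $\mathbb P(\lambda_r(M)\ge u)\le e^{-ckru^2/N}$.*

*Proof.* For a unit vector $v$, the function $v^TMv$ has mean zero and is $2\sqrt N$-Lipschitz. By (F1) and a $1/4$-net of the sphere, $\mathbb E\|M\|\le C\sqrt N/2$. The sum of the $r$ largest eigenvalues is the maximum of $\operatorname{tr}(PM)$ over projectors $P$ of rank $r$. It is therefore $2\sqrt{rN}$-Lipschitz, and its mean is at most $ru/2$. Apply (F1) with deviation $ru/2$. □

### 3.2 A balanced subevent

**Theorem 3.3.** *For $\delta\in(0,1)$ there are $k_\delta$ and $C_\delta$ with the following property. Let $k\ge k_\delta$. Let $E\subseteq\mathbb R^{m\times k}$ be a Borel set, invariant under right multiplication by $SO(k)$, with $\gamma(E)\ge e^{-D}$. Then there is $E^*\subseteq E$ of positive measure such that, for $B\sim\gamma(\cdot\mid E^*)$ and every index set $S$, the density of $B_S$ with respect to $\gamma$ is at most*

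$$\exp\big((|S|/k+4\delta)D+C_\delta k\big).$$

*Proof.* Put $\eta=e^{-a_\delta k}$. With $c,C$ from Lemma 3.2, choose integers $r$ and $N$ such that

$$cr\delta^2\ge a_\delta+3\log2,\qquad\delta^2N\ge\max\{2r,C^2\}.$$

Assume $k\ge r$, and put $D'=D+k\,[N(a_\delta+2\log2)+2\log2]$.

Let $h_S$ be the density of $B_S$ under $\gamma(\cdot\mid E)$, and let $T_S=\{h_S>e^{(|S|/k+4\delta)D'}\}$. Markov's inequality gives

$$\gamma(T_S)\le e^{-(|S|/k+4\delta)D'}.\tag{3.1}$$

Call $S$ *heavy* for $B$ if $B_S\in T_S$, and let $E^*$ consist of the $B\in E$ that have no heavy set. It suffices to prove $\gamma(E^*)\ge\eta\gamma(E)/4$, since the new marginal densities are then at most $(4/\eta)h_S$ and vanish on $T_S$. By the invariance of $E$, this follows once we show that

$$E'\triangleq\{B:\ \mathbb P_O(BO\text{ has no heavy set})\le\eta/2\}$$

has measure at most $e^{-D}/2$. For $B\in E'$ we will find heavy sets whose projectors cover $\mathbb R^k$ almost evenly, and then show by (F2) that this is unlikely.

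*Choice of the heavy sets.* Fix $B\in E'$ and draw independent Haar rotations $O_1,\dots,O_N$. Let $S_t$ be the first heavy set for $BO_t$ in some fixed order, or $\emptyset$ if there is none. Let $P_t$ project onto the columns of $O_t$ indexed by $S_t$. Define

$$X_t=P_t-\frac{|S_t|}kI,\qquad M_t=\sum_{i\le t}X_i,\qquad W_t=(M_t-\delta NI)_+,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix.

Call step $t$ successful if $BO_t$ has a heavy set and $O_t$ is $\delta$-flat for $W_{t-1}$. Given the past, this has probability at least $\eta/2$. So all steps succeed with probability at least $(\eta/2)^N$.

Next apply Lemma 3.2 to each of the $2^{kN}$ fixed sequences of index sets. Empty sets account for the partial sums. The probability that some $W_t$ has rank at least $r$ is at most $2^{kN}e^{-ckr\delta^2N}\le\frac12(\eta/2)^N$. Thus, with probability at least $\frac12(\eta/2)^N$, all steps succeed and all ranks are below $r$. We work on this event.

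*The cover is almost even.* We use a potential argument in the manner of Blackwell [4]. Let $\Pi$ project onto the sum of the ranges of $W_{t-1}$ and $W_t$. Since $M_{t-1}-\delta NI\preceq W_{t-1}$,

$$\|W_t\|_F^2=\langle W_t,M_t-\delta NI\rangle\le\langle W_t,W_{t-1}+\Pi X_t\Pi\rangle.$$

Flatness gives $\langle W_{t-1},X_t\rangle\le\delta\|W_{t-1}\|_F$, and the rank bound gives $\|\Pi X_t\Pi\|_F^2\le2r$. By Cauchy–Schwarz,

$$\|W_t\|_F^2\le\|W_{t-1}\|_F^2+2\delta\|W_{t-1}\|_F+2r.$$

Hence $w=\max_t\|W_t\|_F$ satisfies $w^2\le2\delta Nw+\delta^2N^2$, so $w\le3\delta N$. Consequently

$$\sum_tP_t\preceq\Lambda I,\qquad\Lambda=\sum_t\big(|S_t|/k+4\delta\big).\tag{3.2}$$

*Conclusion.* Now fix rotations and index sets satisfying (3.2), and let $B$ be standard Gaussian. Apply (F2) to the maps $B\mapsto(BO_t)_{S_t}$, whose associated projectors are $B\mapsto BP_t$. By (3.1), the probability that every $S_t$ is heavy for $BO_t$ is at most $e^{-D'}$. Summing over index sets and using Fubini's theorem gives

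$$\gamma(E')\cdot\tfrac12(\eta/2)^N\le2^{kN}e^{-D'}.$$

By the choice of $D'$, this is $\gamma(E')\le e^{-D}/2$. □

## 4 The Global Optimum

### 4.1 Reduction to a smaller problem

The next proposition adapts the planting argument of [17]. Its output is again a span property, so Theorem 3.3 can be applied anew in each round. This is what removes the usual logarithmic loss.

**Proposition 4.1.** *Fix $\alpha\in(0,1/20]$. Let $k$ and $L$ be sufficiently large in terms of $\alpha$, and suppose $p_k(\mathcal P)\ge e^{-kL}$. Let $\mathcal W$ consist of $k\lfloor e^{(1+2\alpha)L}\rfloor$ independent standard Gaussian vectors. Let $\mathcal P_{\mathcal W}$ be the family of subspaces that belong to $\mathcal P$ after adjoining at most $k$ vectors of $\mathcal W$. Then, with probability at least $1-4e^{-k}$,*

$$p_{k'}(\mathcal P_{\mathcal W})\ge e^{-k'L},\qquad k'=2\lceil\alpha k\rceil.$$

*Proof.* Put $s=\lceil\alpha k\rceil$. Apply Theorem 3.3 to $E=\{B:\operatorname{span}B\in\mathcal P\}$ with $\delta=\alpha^2/8$. For large $L$, the density $h=\mathbf 1_{E^*}/\gamma(E^*)$ has marginals

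$$h_S\le e^{(1+\alpha)|S|L}\qquad\text{whenever }|S|\ge s.\tag{4.1}$$

Draw $B$ with density $h$, independently of $\mathcal W$. Arrange the vectors in $k$ lists of length $M=1+\lfloor e^{(1+2\alpha)L}\rfloor$, with the $i$th column of $B$ first in list $i$. For $\omega\in\{1,\dots,M\}^k$, let $Y_\omega$ be the matrix obtained by choosing entry $\omega_i$ from list $i$. Put $Z=M^{-k}\sum_\omega h(Y_\omega)$.

Let $\mathbb E_0$ refer to lists of independent standard Gaussian vectors. Since $Z$ is invariant under permutations of each list,

$$\mathbb P(Z\le e^{-k})=\mathbb E_0\big[h(Y_{(1,\dots,1)})\mathbf 1_{Z\le e^{-k}}\big]=\mathbb E_0\big[Z\,\mathbf 1_{Z\le e^{-k}}\big]\le e^{-k}.$$

Let $Z'$ be the contribution to $Z$ of those $\omega$ that use at least $s$ columns of $B$. By (4.1), for large $L$,

$$\mathbb EZ'\le\sum_{|S|\ge s}M^{-|S|}\,\mathbb Eh_S(B_S)\le2^ke^{-\alpha sL}\le e^{-2k}.$$

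So $Z>Z'$ with probability at least $1-2e^{-k}$. In that case some $Y_\omega\in E^*$ uses fewer than $s$ columns of $B$, and hence $\operatorname{span}B_S\in\mathcal P_{\mathcal W}$ for some $S$ of size $s$.

By Markov's inequality, for all $\mathcal W$ outside a set of probability $4e^{-k}$, this last event has conditional probability at least $1/2$. For such $\mathcal W$, (4.1) gives $2^ke^{(1+\alpha)sL}p_s(\mathcal P_{\mathcal W})\ge1/2$. Therefore $p_{2s}(\mathcal P_{\mathcal W})\ge p_s(\mathcal P_{\mathcal W})\ge e^{-2sL}$ for large $L$. □

**Proposition 4.2.** *Fix $\alpha\in(0,1/20]$. There are $k_\alpha$ and $L_\alpha$ such that if $k\ge k_\alpha$, $L\ge L_\alpha$, $p_k(\mathcal P)\ge e^{-kL}$ and $n\ge6ke^{(1+2\alpha)L}$, then $\mathbb P(\mathrm{OPT}>(1+6\alpha)k)\le k^{-1/5}$.*

*Proof.* Apply Proposition 4.1 repeatedly, each time with fresh columns, until the dimension has fallen to some $j\le k^{1/4}$. Each round multiplies the dimension by at most $4\alpha$. These rounds consume at most $2ke^{(1+2\alpha)L}$ columns and contribute at most $k/(1-4\alpha)\le(1+5\alpha)k$ to the support. Their total failure probability is at most $8e^{-k^{1/4}}$. The remaining property $\mathcal P'$ has $p\triangleq p_j(\mathcal P')\ge e^{-jL}$.

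Form $2j$ lists, each containing $M=\lceil\sqrt k\,e^L\rceil$ fresh $m\times j$ blocks. This takes at most $4ke^L$ columns. Choose one block from each list, add the blocks, and divide by $\sqrt{2j}$. Let $Z$ count the choices for which the span of the result is in $\mathcal P'$.

Two choices that agree in $t$ lists have correlation $t/(2j)$. By (F2), both are counted with probability at most $p^{2-t/j}\le p^2e^{tL}$. Hence

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge(1+e^L/M)^{-2j}\ge1-2k^{-1/4}.$$

A successful choice adds at most $2j^2\le2\sqrt k\le\alpha k$ columns to the support. □

### 4.2 Proof of Theorems 1.1 and 2.1

Part (a) is the union bound $\mathbb P(\mathrm{OPT}\le k)\le\binom nkp_k$.

For (b), write $p_k=e^{-k\ell}$ and $n=uke^\ell$, where $u\ge C_\varepsilon$. Take $\alpha=\varepsilon/20$ and

$$k'=\max\{k_\alpha,\lceil(1+\alpha)(1+2\alpha)k\rceil\},\qquad L=\max\{L_\alpha,\ k\ell/k'\}.$$

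Then $p_{k'}\ge e^{-k'L}$, and Proposition 4.2 requires only $O_\alpha(ke^{\ell/(1+\alpha)})$ columns. We can therefore make $J\ge c_\alpha ue^{\alpha\ell/2}$ independent attempts. All of them fail with probability at most $(k')^{-J/5}$. This is at most $1/n$ for large $C_\varepsilon$, because $\log n\le(1+\log u)(1+\ell)\log k'$. Finally, $(1+6\alpha)k'\le(1+\varepsilon)k+C_\varepsilon$.

For (c), the minimality of $\kappa$ gives

$$\mathbb P(\mathrm{OPT}\le\kappa-2)\le\binom n{\kappa-2}\Big/\binom n{\kappa-1}\to0.$$

On the other hand, $p_\kappa\ge(\kappa/en)^\kappa$. For $k=\lceil(1+\varepsilon)\kappa\rceil$ this yields $q_k\le3\kappa(en/\kappa)^{1/(1+\varepsilon)}=o(n)$, so (b) applies. Since $\varepsilon$ is arbitrary, (c) follows. □

## 5 Convex Constraints

We now assume the hypotheses of Theorem 1.2. In particular, $0\notin K$ eventually. Let $\mathcal C=\{tv:t>0,\ v\in K\}$. A subspace meets $K$ exactly when it meets this convex cone, and the closure $\overline{\mathcal C}$ is not a subspace.

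For a subspace $V$, define

$$\mathcal N_V(w)\triangleq\mathbb E\operatorname{dist}(w+g,\ \mathcal C+V)^2,\qquad\mathcal N\triangleq\mathcal N_{\{0\}}.$$

This function is convex, and it does not increase when an element of $\overline{\mathcal C+V}$ is added to $w$. For $z\in\overline{\mathcal C}$, the number $\mathcal N(Tz)$ plays the role of the codimension of the cone near $z$ at resolution $1/T$.

Our rule first approaches a suitable point $z$ and then refines the resolution in stages. At each stage, the columns already kept reduce the codimension that new columns must handle.

Fix a small $\delta\le1/500$ with $1/\delta$ an integer, and put

$$L=\log(n/\kappa),\quad h=\delta^2,\quad J=\delta^{-3},\quad T_i=e^{(\delta+ih)L},\quad R=\kappa^{1/2}L^{1/4}.$$

Thus $L\to\infty$, $L=o(\kappa)$ and $\kappa\ll R^2\ll\kappa L$. Implied constants may depend on $\delta$, except in $O(\delta)$, where they are absolute. All estimates are for sufficiently large $n$.

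### 5.1 A barrier subroutine

The following procedure is a discrete analogue of Föllmer's drift, which steers Brownian motion into a set at the least entropy cost; see [14].

**Lemma 5.1.** *Let $Q$ be convex with $\gamma(Q)=e^{-D}>0$, and let $\lambda>0$. There is an online procedure that keeps at most $D/\lambda+1$ columns and returns $x$, supported on them, with $\|x\|\le1$ and $Ax\in Q$. It solves at most two convex programs per column. Each inspected column is kept with conditional probability at least $e^{-\lambda}/(6\lambda+12)$.*

*Proof.* By (F3), the nonnegative function $F(x,\beta)=-\log\gamma(\beta Q-Ax)$ is convex on the domain $\beta\ge\sqrt{1+\|x\|^2}$. Start at $(0,1)$. When column $l$ arrives, allow $l$ in the support. If there is now a solution of norm at most one, keep the column and stop. Otherwise keep it if $F$ can be lowered by at least $\lambda$, and move to such a point. The bound on the number of kept columns follows.

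Let $a$ be the new column and $Q'=\beta Q-Ax$. If $\gamma(Q')\ge e^{-\lambda}/2$, then $a\in Q'$ with at least this probability, and in that case $(x+e_l)/\beta$ is a solution. Otherwise put

$$f_\theta(a)=\mathbb P_g(a\sin\theta+g\cos\theta\in Q')/\gamma(Q').$$

This function is log-concave and has mean one. The quantity $\mathbb E(f_\theta-e^\lambda)_+$ is continuous in $\theta$, vanishes at $0$, and tends to $1-e^\lambda\gamma(Q')>1/2$ as $\theta\uparrow\pi/2$. Choose $\theta$ so that it equals $1/2$.

By (F3), $\psi(t)=e^t\,\mathbb P(f_\theta\ge e^t)$ is then a log-concave probability density with median $\lambda$. Its hazard rate is nondecreasing, so $\psi(t)\le2\psi(\lambda)$ for $t\le\lambda$. Since also $\psi(t)\le e^t$, we obtain $\frac12\le e^{-2}+2(\lambda+2)\psi(\lambda)$. Thus $f_\theta(a)\ge e^\lambda$ with the stated probability. In that case the point $(x+e_l\sin\theta,\ \beta)/\cos\theta$ lies in the domain and lowers $F$ by at least $\lambda$. □

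In the terminology of [7], each update of $(x,\beta)$ moves to an adjacent piece of the half-complementarity formulation of $F+\lambda\|x\|_0$ without increasing that objective.

### 5.2 A codimension profile

**Lemma 5.2.** *There are multiples $N_0\ge\dots\ge N_J$ of $\delta\kappa$, with $N_0\le19\kappa/\delta$, for which the following holds. Define the convex sets*

$$Z=\{z\in\overline{\mathcal C}:\mathcal N(T_iz)\le N_i\text{ for all }i\},\qquad Q_0=\{v:\operatorname{dist}(3v,Z)\le R/(2T_0)\},$$

*and let $D_0=-\log\gamma(Q_0)$. Then*

$$\frac{D_0}L+h\sum_{i<I}N_i\le(1+21\delta)\,\kappa\,(1+Ih)\qquad(0\le I\le J).\tag{5.1}$$

*Proof.* By (F5), some polyhedral cone $\mathcal C'\subseteq\overline{\mathcal C}$ has $\sum_{j<\kappa}v_{m-j}(\mathcal C')\ge p_\kappa/3$. Condition a standard Gaussian vector on the event that its projection $X$ onto $\mathcal C'$ lies in the relative interior of a face of codimension below $\kappa$. Write the vector as $X+\Delta$. Given the face, $\Delta$ is independent of $X$, and $\|\Delta\|^2$ is chi-square with fewer than $\kappa$ degrees of freedom.

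For $T\ge1$, put

$$\rho=(1+T^2)^{-1/2},\qquad c=T\rho,\qquad Y=cX+\rho g,\qquad H(T)=\mathcal H(Y).$$

Consider the region that projects onto a given face. The map $X+\Delta\mapsto X+\rho\Delta$ is a linear bijection of this region, has determinant at least $\rho^\kappa$, and does not increase norms. So $X+\rho\Delta$ has density at most $3\rho^{-\kappa}/p_\kappa$ with respect to $\gamma$, and it determines $\Delta$. Write $Y=c(X+\rho\Delta)+\rho(g-c\Delta)$. The chain rule and data processing give

$$H(T)\le\log(3\rho^{-\kappa}/p_\kappa)+\tfrac12\mathbb E\|\Delta\|^2\le\kappa L+\kappa\log T+O(\kappa).\tag{5.2}$$

The density $f$ of $Y$ with respect to $\gamma$ satisfies $\nabla\log f(Y)=(c\,\mathbb E[X\mid Y]-c^2Y)/\rho^2$. By convexity, $\mathbb E[X\mid Y]\in\overline{\mathcal C}$. Hence $\operatorname{dist}(Y,\mathcal C)\le(\rho/c)^2\|\nabla\log f(Y)\|$, and (F6) yields

$$\frac{dH}{d\log T}=\rho^2\,\mathbb E\|\nabla\log f(Y)\|^2\ge c^4\,\mathbb E\mathcal N(TX).\tag{5.3}$$

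The function $T\mapsto\mathcal N(TX)$ is nonincreasing. Integrating (5.3) from $1$ to $T_0/2$ and using (5.2) shows that $\mathbb E\mathcal N(T_0X/2)\le9\kappa/\delta$. Thus $\mathcal N(T_0X/2)\le18\kappa/\delta$ with probability at least $1/2$.

On this event, round each $\mathcal N(T_iX)$ up to a multiple of $\delta\kappa$. There are only $O(1)$ possible sequences. Let $(N_i)$ be the most likely one, and condition further on this event and this sequence. The density bound changes by a constant factor, so (5.2) and (5.3) remain valid. Now $X\in Z$ and $\mathcal N(T_iX)\ge N_i-\delta\kappa$ almost surely. Integrating from $T_0$ to $T_I$ gives

$$\frac{H(T_0)}L+h\sum_{i=1}^I(N_i-\delta\kappa)\le\kappa(1+\delta+Ih)+o(\kappa).$$

At $T=T_0$ we have $3Y=\frac{3c}2X+3\rho(T_0X/2+g)$, with $3c/2\ge1$. Since $Z+\overline{\mathcal C}\subseteq Z$, it follows that $\mathbb E\operatorname{dist}(3Y,Z)^2=O(\kappa/T_0^2)$. So $Y\in Q_0$ with probability $1-o(1)$, and (2.1) gives $D_0\le H(T_0)+o(\kappa L)$. Finally $hN_0\le19\delta\kappa$, which proves (5.1). □

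### 5.3 Reusing the kept columns

The kept columns are chosen adaptively. We therefore need a failure probability small enough for a union bound over all choices.

**Lemma 5.3.** *Fix $w$ with $\mathcal N(w)\le N\le19\kappa/\delta$. Let $V$ be the span of an $m\times j$ standard Gaussian matrix $G$, with $j\le2\kappa$. With probability $1-e^{-\Omega(\kappa^2)}$, there are $0<\Lambda=O(1)$ and $y$ with $\|y\|^2=O(\kappa)$ such that*

$$\mathcal N_V(\Lambda w+y)\le\big((1+3\delta)N-j\big)_++4\delta\kappa.$$

*Proof.* We first confine most of the distance to a fixed subspace. Let $\Delta(g)$ be $w+g$ minus its projection onto $\overline{\mathcal C}$. This is the gradient of a convex function and is 1-Lipschitz. Its Hermite expansion is $\Delta_0+Mg+\sum_{i\ge2}\Delta_i(g)$, where $0\preceq M\preceq I$ and

$$\|\Delta_0\|^2+\|M\|_F^2+\sum_{i\ge2}\mathbb E\|\Delta_i\|^2\le N.$$

Apply the Gaussian noise operator with parameter $\vartheta\in(0,1)$ to the projection $w+g-\Delta(g)$. The result remains in $\overline{\mathcal C}$ by convexity. Dividing it by $\vartheta$ gives

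$$\mathbb E\operatorname{dist}\big((w-\Delta_0)/\vartheta+(I-M)g,\ \mathcal C\big)^2\le\vartheta^2N.$$

Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue above $1-\delta$. Its dimension $d$ is at most $(1+3\delta)N$. Write $g=g_1+g_2$ and $G=G_1+G_2$ for the components in $U$ and $U^\perp$. The vector $(I-M)g$ has the law of $\delta g_2$ plus an independent centered Gaussian vector. By Jensen's inequality, the point $w'=(w-\Delta_0)/(\vartheta\delta)$, which lies in $\overline{\mathcal C}$, satisfies

$$\mathbb E\operatorname{dist}(w'+g_2,\mathcal C)^2\le\vartheta^2N/\delta^2.\tag{5.4}$$

Next we use $G$ to cancel most of $g_1$. Put $\sigma=\delta\sqrt\kappa/8$ and $r_0=\min\{d,j\}-\lceil\delta\kappa\rceil$. We claim that, with probability $1-e^{-\Omega(\kappa^2)}$, at least $r_0-\lceil\delta\kappa\rceil$ singular values of $G_1$ are at least $\sigma$. We may assume that this number is positive. By (F4), applied to an $r_0\times\min\{d,j\}$ submatrix, the $r_0$th singular value is at least $2\sigma$ on a set of probability at least $1/2$. By Mirsky's inequality for singular values, a matrix violating the claim has Frobenius distance at least $\sigma\sqrt{\delta\kappa}$ from that set. Gaussian concentration proves the claim.

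Fix such a $G_1$, and let $G_1^\dagger$ be its pseudoinverse restricted to singular values at least $\sigma$. Put $u=-G_1^\dagger g_1$ if this vector has norm at most $16/\delta$, and $u=0$ otherwise. The second case has probability $e^{-\Omega(\kappa)}$. Hence

$$\mathbb E_g\|g_1+G_1u\|^2\le(d-j)_++2\delta\kappa+O(1),\qquad\mathbb E_guu^T\preceq\sigma^{-2}I.\tag{5.5}$$

Let $a=\sqrt{1+(16/\delta)^2}$ and

$$\varphi(G_2)=\big(\mathbb E_g\operatorname{dist}(aw'+g_2+G_2u,\ \mathcal C)^2\big)^{1/2}.$$

For fixed $u$, the vector $g_2+G_2u$ has the law of $\sqrt{1+\|u\|^2}\,g_2$. Since $w'\in\overline{\mathcal C}$, (5.4) gives $\mathbb E\varphi^2\le a^2\vartheta^2N/\delta^2$. Choose $\vartheta$, depending only on $\delta$, so that this is at most $\delta^4\kappa$. By (5.5), $\varphi$ is $\sigma^{-1}$-Lipschitz in the Frobenius norm. Thus $\varphi\le2\delta^2\sqrt\kappa$ with probability $1-e^{-\Omega(\kappa^2)}$.

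Finally,

$$\mathcal N_V(aw')^{1/2}\le\big(\mathbb E_g\|g_1+G_1u\|^2\big)^{1/2}+\varphi.$$

Squaring proves the lemma with $\Lambda=a/(\vartheta\delta)$ and $y=-\Lambda\Delta_0$. □

### 5.4 The rule and its analysis

Let $V$ be the span of the columns kept so far, and $j$ their number. To *hit* a convex set means to apply Lemma 5.1 to it, with fresh columns and $\lambda=(1-\delta)L$. The set is held fixed during this call.

- **Step 0.** Hit $Q_0$. Round the resulting coefficient vector to the nearest point $\hat x$ of the grid $e^{-L}\kappa^{-1/2}\mathbb Z^n$. Let $z$ be the point of $Z$ nearest to $3A\hat x$, and set $i=0$.
- **Step 1.** While $i<J$ and $j<(1+3\delta)N_i$, hit $\{v:\operatorname{dist}(v-T_iz,\mathcal C+V)\le e^{-hL}R\}$ and increase $i$ by one.
- **Step 2.** If necessary, keep further columns until $j\ge(1+3\delta)N_i$. Hit $\{v:\mathcal N_V(v-T_iz)\le40\delta\kappa\}$. Then keep the next $\lceil160\delta\kappa\rceil$ columns and solve $Ax\in K$ on all kept columns.

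The rule gives up if a target has measure zero, if more than $2\kappa$ columns would be kept, or if the columns run out.

*Proof of Theorem 1.2(a).* By Lemma 5.1, the expected number of inspected columns is $O(\kappa Le^{(1-\delta)L})=o(n)$. So the columns run out with probability $o(1)$.

*A uniform event.* There are $e^{O(\kappa L)}$ pairs $(S,\hat x)$ in which $|S|\le2\kappa$ and $\hat x$ is a grid vector of norm at most two supported in $S$. For a fixed pair, $z$ depends only on $A\hat x$. The span of $A_S$ contains $|S|-1$ standard Gaussian vectors that are independent of each other and of $A\hat x$. Since $L=o(\kappa)$, with probability $1-o(1)$ the conclusion of Lemma 5.3 holds for all pairs and all $i$, with $w=T_iz$ and $N=N_i$. Also $\|A\|\le3\sqrt n$ with probability $1-o(1)$. We work on these events.

*An invariant.* The rule maintains

$$\operatorname{dist}(-T_iz,\ \mathcal C+V)\le R.\tag{5.6}$$

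For $i=0$, this holds because rounding changes $3Ax$ by at most $9\sqrt n\,e^{-L}\le R/(2T_0)$. Step 1 preserves (5.6) because $T_{i+1}=e^{hL}T_i$ and $\mathcal C+V$ is a cone.

At any stage, (5.6) gives $r$ with $\|r\|\le R$ and $r-T_iz\in\overline{\mathcal C+V}$. Add $\Lambda(r-T_iz)$ to the point supplied by Lemma 5.3. This produces $w=\Lambda r+y$ with

$$\|w\|=O(R),\qquad\mathcal N_V(w)\le N'\triangleq\big((1+3\delta)N_i-j\big)_++5\delta\kappa.\tag{5.7}$$

*The cost of one pass through Step 1.* Let $\Delta$ and $\Delta'$ be the residuals of $w+g$ and $2w+g$ after projection onto $\overline{\mathcal C+V}$. Then $\langle\Delta',w+g\rangle\le\langle\Delta',\Delta\rangle$ and $\langle\Delta',2w+g\rangle=\|\Delta'\|^2$. Consequently

$$\langle\Delta',g\rangle\le2\langle\Delta',\Delta\rangle-\|\Delta'\|^2\le\|\Delta\|^2.$$

Gaussian integration by parts gives $0\le\mathbb E\operatorname{tr}\nabla\Delta'\le N'$. Also $\mathbb E\|\Delta'\|^2=O(R^2)$.

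Put $\rho=e^{-hL}/L$ and $Y=2w+r+g-(1-\rho)\Delta'$. Then $\operatorname{dist}(Y-T_iz,\mathcal C+V)\le\rho\|\Delta'\|$, so $Y$ lies in the target with probability $1-o(1)$. The map $g\mapsto Y$ is a bi-Lipschitz bijection, and a change of variables gives

$$\mathcal H(Y)=\mathbb E\langle g,Y-g\rangle+\tfrac12\mathbb E\|Y-g\|^2-\mathbb E\log\det\big(I-(1-\rho)\nabla\Delta'\big).$$

The first term is nonpositive, and the second is $O(R^2)$. The third is at most $N'\log(1/\rho)$, because $0\preceq\nabla\Delta'\preceq I$ and $-\log(1-(1-\rho)t)\le t\log(1/\rho)$ for $t\in[0,1]$. By (2.1) and Lemma 5.1, this pass keeps at most $hN'/(1-\delta)+o(\kappa)$ columns.

*The total cost of Steps 0 and 1.* Let $j_i$ be the number of kept columns after $i$ passes. We have shown that

$$j_0\le(1+5\delta)D_0/L+1,\qquad j_{i+1}\le(1-h)j_i+(1+5\delta)hN_i+7\delta h\kappa.$$

By (5.1), $j_0\le(1+O(\delta))\kappa$. For $I\ge1$,

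$$j_I\le(1+5\delta)\Big[(1-h)^I\frac{D_0}L+h\sum_{i<I}(1-h)^{I-1-i}N_i\Big]+7\delta\kappa+1.$$

The weights in the sum increase with $i$, while the $N_i$ do not increase. The mean weight is $(1-(1-h)^I)/(Ih)$, which is at least $(1-h)^I$. Chebyshev's sum inequality and (5.1) therefore give, with $s=Ih$,

$$j_I\le(1+O(\delta))\,\kappa\,(1+s)\,\frac{1-e^{-s}}s+O(\delta)\kappa\le(c_*+O(\delta))\kappa.$$

In particular, by induction, the limit of $2\kappa$ columns is not reached in these steps.

*Step 2.* Padding is needed only if $i=J$. By (5.1) with $I=J$, we have $N_J\le(1+O(\delta))\kappa$, so padding preserves the bound on $j$. Fix $V$ at its value after padding. Then (5.7) holds with $N'=5\delta\kappa$.

Distance to a convex cone is subadditive, so $\mathbb E\mathcal N_V(2w+g)\le4N'$. Thus $2w+r+g$ lies in the target with probability at least $1/2$. Its relative entropy is $O(R^2)$, so hitting the target takes $o(\kappa)$ columns.

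Let $v$ be the point reached and $w_1=v-T_iz$. Let $\Sigma$ be the set of unit vectors $y$ in the polar cone of $\mathcal C+V$ with $\langle y,w_1\rangle\ge0$. If $\Sigma$ is nonempty, then

$$\mathbb E\max_{y\in\Sigma}\langle y,g\rangle\le\mathcal N_V(w_1)^{1/2}\le\sqrt{40\delta\kappa}.$$

Let $G$ consist of the last $\lceil160\delta\kappa\rceil$ columns, which are independent of the past. By (F4) and concentration, with probability $1-o(1)$ no $y\in\Sigma$ satisfies $G^Ty=0$. The separation theorem then shows that $w_1+\operatorname{span}G$ meets $\operatorname{ri}\mathcal C+V$. Since $T_iz+\operatorname{ri}\mathcal C\subseteq\mathcal C$, the span of the kept columns meets $\mathcal C$, and hence $K$.

The cost is at most $(c_*+O(\delta))\kappa$. Theorem 1.1(c) and a sufficiently small choice of $\delta$ complete the proof. □

### 5.5 Sharpness of the ratio

*Proof of Theorem 1.2(b).* Take the ball of Corollary 2.3, with $n=m^2$ and with $s$ the maximizer defining $c_*$. Put $\ell=\log(n/m)$. Fix $0<\theta<1-e^{-s}$, and stop the rule once it has kept $k=\lfloor\theta m\rfloor$ columns.

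Suppose that $t$ columns, spanning $V$, have been kept when column $a_l$ arrives. Define

$$\xi_l=(m-t-1)\log\frac{\operatorname{dist}(b,V)}{\operatorname{dist}(b,V+\mathbb Ra_l)}.$$

Given the past, the squared ratio of the new distance to the old one has law $\mathrm{Beta}(\frac{m-t-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{m-t-1}2,1)$, so $\mathbb P(\xi_l\ge u\mid\text{past})\le e^{-u}$. Hence $\Xi=\sum_l(\xi_l-\ell)_+$ has mean at most $ne^{-\ell}=m$.

Whichever columns are kept, their final span satisfies

$$-\log\operatorname{dist}(b,V)\le\ell\sum_{t<k}\frac1{m-t-1}+\frac\Xi{m-k}=\ell\Big(\log\frac1{1-\theta}+o(1)\Big)$$

in probability. This is less than $s\ell$, so the span misses $K$ with probability $1-o(1)$. By Corollary 2.3, $\mathrm{OPT}/m\to s/(1+s)$. Letting $\theta\uparrow1-e^{-s}$ gives the ratio $c_*$. □

## 6 Conclusions and Outlook

For Gaussian data and growing sublinear sparsity, the optimal value of (1.1) is determined to first order by the probability that a single random support is feasible. This gives an asymptotic benchmark for heuristics, with or without convexity. For convex constraints, under the growth conditions of Theorem 1.2, one pass through the columns comes within 30% of the optimum, and the ratio $c_*$ is the best that an online rule can guarantee.

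The results are asymptotic, and their constants are too large to predict the experiments in [7]. Those experiments also use uniform entries and bounds on $x$, neither of which is covered here. It would be useful to know which sets $K$ allow such extensions. Two further questions are whether an offline polynomial-time algorithm can guarantee a ratio below $c_*$, and whether a standard nonlinear programming solver applied to a complementarity formulation can attain $c_*$.
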